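\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\Fc{{\mathcal F}}
\def\Nc{{\mathcal N}}
\def\Cc{{\mathcal C}}
\def\Ec{{\mathcal E}}
\def\Ik{{\mathfrak I}}
\def\ES{{\rm ES}}
\def\ESh{\widehat{\rm ES}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\1{{\mathbf 1}}

\title{The second-order cost of detecting worst scenarios in a Gaussian model for the computation of Expected Shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The historical Expected Shortfall is the average of the $m$ largest among $n$ expectations, each priced by Monte Carlo. Bouchard, Reghai and Virrion compute it in $L$ steps, by selecting $m$ scenarios and then pricing only those. We study how far such algorithms are from optimal when the pricing errors are Gaussian with known covariance, the means follow the conjugate Gaussian prior, and the budget $K$ tends to infinity with $n$, $m$ and $L\ge2$ fixed. The criterion is $K^2$ times the excess of the mean squared error over that of an oracle that prices only the worst scenarios. Among their algorithms that spend at least half of the budget, its smallest value is of order $K^{4/5}$ for deterministic allocations, whatever $L$, and of order $K^{2^L/(2^{L+1}-3)}$ for adaptive ones. Changing the last step and the final estimator brings it down to $O(K^{2^L/(2^{L+1}-2)})$. For independent pricing errors with equal variances, we prove that no $L$-step algorithm has a better order, we identify the exact constant, and we give an explicit algorithm that attains it. In that case, the optimal order is $\sqrt K$ if the number of steps is unlimited.
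\end{abstract}

\section{Introduction}

Under the Basel rules for market risk \cite{basel}, a bank must revalue its books in a fixed list of historical scenarios and report the average of the largest losses. Each revaluation is a Monte Carlo computation. Since starting a pricer is expensive, the simulations have to be grouped in a few steps.

Mathematically, there are $n$ unknown loss impacts $\mu^1,\dots,\mu^n$. If $I$ is the set of indexes of the $m$ largest ones, the quantity to compute is
\[
\ES:=\frac1m\sum_{i\in I}\mu^i .
\]
Typical values are $n=253$ and $m=6$. Evaluating one scenario on one path costs one unit. The budget is $K$, to be spent in $L$ steps.

Much of the literature deals with nested simulation, in which the scenarios are themselves sampled, and looks for the rate of convergence, see \cite{BDM,GH,GJ} and, for related functionals, \cite{WBHJT}. For a fixed list, multi-stage screening was used in \cite{LNS}. Bouchard, Reghai and Virrion \cite{BRV} give non-asymptotic error bounds for algorithms that reduce the list to $m$ scenarios in $L-1$ steps and price these in the last one. They optimize their bounds first over deterministic allocations of the effort, and then over adaptive ones, by means of a prior on the parameters and a neural network.

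Upper bounds do not tell how much adaptivity gains, what one more step is worth, or whether another design would do better. The first-order term of the error does not tell it either. An oracle that knows $I$ and prices these $m$ scenarios on $K/m$ paths has a mean squared error $\bar v/K$, for some constant $\bar v$, and two deterministic steps already give $(1+o(1))\bar v/K$. We therefore look at the next term. We write
\begin{equation}\label{eq:D}
\E\big[(\ESh-\ES)^2\big]=\frac{\bar v}{K}+\frac{D}{K^2},
\end{equation}
where the expectation also bears on the prior, and call $D$ the \emph{deficiency}, after \cite{HL}. When $D=o(K)$, the ratio $D/\bar v$ is essentially the additional budget needed to match the oracle.

We work with Gaussian pricing errors of known covariance matrix $\Sigma$ and with the conjugate prior. This is the model of the experiments of \cite{BRV}, conditionally on $\Sigma$. We let $K\to\infty$, everything else being fixed, and find the following exponents of $K$ for the smallest deficiency.

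\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $L\ge 2$ & $L=2$ & $L=3$ & $L=4$\\
\hline
Deterministic algorithms of \cite{BRV} & $4/5$ & $4/5$ & $4/5$ & $4/5$\\
Adaptive algorithms of \cite{BRV} & $\gamma_L:=2^L/(2^{L+1}-3)$ & $4/5$ & $8/13$ & $16/29$\\
All $L$-step algorithms, $\Sigma=\sigma^2{\rm Id}$ & $\beta_L:=2^L/(2^{L+1}-2)$ & $2/3$ & $4/7$ & $8/15$\\
\hline
\end{tabular}
\end{center}

The first two lines are matching upper and lower bounds. They hold for every positive definite $\Sigma$, among algorithms that spend at least half of the budget (Theorem \ref{thm:sel}). The exponent $\beta_L$ can also be reached for every such $\Sigma$ (Proposition \ref{prop:improved}). Thus, however it is trained, the adaptive scheme of \cite{BRV} loses a power of $K$ in the deficiency. The reason is that it commits to $m$ scenarios before its last step. Our main result, Theorem \ref{thm:main}, concerns $\Sigma=\sigma^2{\rm Id}$. It states that the smallest mean squared error over all $L$-step designs and all estimators is
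\[
\frac{\sigma^2}{K}\Big(1+(C_L+o(1))K^{\beta_L-1}\Big).
\]
The constant $C_L$, and an algorithm that attains it, are obtained from $L-1$ one-dimensional integrals and one convex minimization.

To our knowledge, no second-order result was available for this problem, but several ingredients are known. The exponent $\beta_L$ and the grid \eqref{eq:grid} below appear in the minimax regret of bandits with few batches \cite{CDS,PRCS,GHRZ}, where the bounds hold up to constant or logarithmic factors. The covering argument in the proof of Theorem \ref{thm:sel} follows \cite{GHRZ}. That a Bayes risk is driven by the prior density of ties is familiar from \cite{Lai,KAKQ}. Bayesian designs with few stages are studied for other losses in \cite{CSB,HS}, and square-root allocations go back to \cite{Neyman}.

Section \ref{sec:sel} treats the algorithms of \cite{BRV} and their improvement, and Section \ref{sec:opt} the optimal algorithm. The case of an unlimited number of steps is in Appendix \ref{sec:unlimited}.

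\section{Algorithms that commit to a set of worst scenarios}\label{sec:sel}

In this section, we reduce the deficiency of the algorithms of \cite{BRV} to a wasted effort plus a selection error, and we find the best balance between the two.

\subsection{The model and the algorithms}

We fix $1\le m<n$ and $L\ge2$. Let $P_j^i$ be the loss of scenario $i$ on path $j$. The following is in force in the whole paper.

\begin{assumption}\label{ass:gauss}
Given $\mu$, the vectors $P_j=(P^i_j)_{i\le n}$, $j\ge1$, are independent with law $\Nc(\mu,\Sigma)$, and $\mu\sim\Nc(x_0,\Sigma/T_0)$. The positive definite matrix $\Sigma$, the vector $x_0$ and the number $T_0>0$ are known.
\end{assumption}

The letters $c,C$ denote positive constants that depend only on $(n,m,L,\Sigma,x_0,T_0)$, and $K$ is always large enough. A quantity is \emph{negligible} if it is $O(K^{-b})$ for all $b>0$. Let $g$ be the difference between the $m$-th and the $(m+1)$-th largest components of $\mu$. Each $\mu^i-\mu^k$, $i\neq k$, has a bounded density, so that
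\begin{equation}\label{eq:gap}
\P[g\le x]\le Cx,\qquad x\ge0 .
\end{equation}

An \emph{$L$-step algorithm} consists of integers $0=N^i_0\le\dots\le N_L^i$, $i\le n$, with $\sum_iN^i_L\le K$, and of an estimator $\ESh$. With $\Fc_\ell$ generated by $(P^i_j)_{i\le n,\,j\le N^i_\ell}$, we require $N^i_\ell$ to be $\Fc_{\ell-1}$-measurable and $\ESh$ to be $\Fc_L$-measurable.\footnote{Randomization cannot lower a Bayes risk, as one sees by conditioning on the seed.} The deficiency is defined by \eqref{eq:D} with
\[
\bar v:=\E[v_I],\qquad v_J:=\tfrac1m\1_J^\top\Sigma\1_J,
\]
where $\1_J$ is the indicator vector of $J$.

The algorithms of \cite{BRV} use sets $\{1,\dots,n\}=\Ik_0\supset\dots\supset\Ik_{L-1}$ of sizes $q_0,\dots,q_{L-1}$, with $q_{L-1}=m$. Step $\ell$ brings all the scenarios of $\Ik_{\ell-1}$ to the same number $N_\ell\ge1$ of paths. Let $\hat\mu_\ell$ be the average of $P_1,\dots,P_{N_\ell}$. Then $\Ik_\ell$ retains the $q_\ell$ elements of $\Ik_{\ell-1}$ with the largest $\hat\mu^i_\ell$, and
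\[
\ESh=\frac1m\sum_{i\in J}\hat\mu^i_L,\qquad J:=\Ik_{L-1}.
\]
We speak of a \emph{selection algorithm} if $(q_\ell,N_\ell)_\ell$ is predictable and the total cost lies in $[K/2,K]$. It is \emph{deterministic} if $(q_\ell,N_\ell)_\ell$ is.

We shall use three standard facts. First, if $X$ is Gaussian with covariance matrix $\Gamma$ and $f$ is Lipschitz, then
\begin{gather}
\Cov(X,f(X))=\Gamma\,\E[\nabla f(X)],\label{eq:stein}\\
\E[\nabla f(X)]^\top\Gamma\,\E[\nabla f(X)]\le\Var f(X)\le\E[\nabla f(X)^\top\Gamma\nabla f(X)].\label{eq:var}
\end{gather}
The identity is Gaussian integration by parts. The lower bound follows from it by the Cauchy--Schwarz inequality, and the upper bound is the Gaussian Poincar\'e inequality, see \cite{Cac,Chen}. As a function of $\mu$, $\ES$ has gradient $\1_I/m$ almost everywhere.

Second, adaptivity does not alter the likelihood, so that $\mu$ is Gaussian given $\Fc_L$. Let $\Gamma$ be its conditional covariance matrix. If all the scenarios of an $\Fc_L$-measurable set $J$ have received the maximal number $N^+:=\max_iN^i_L$ of paths, then
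\begin{equation}\label{eq:post}
\Gamma\1_J=\frac{\Sigma\1_J}{T_0+N^+},\qquad
\E[\mu^i|\Fc_L]=\frac{T_0x_0^i+\sum_{j\le N^+}P_j^i}{T_0+N^+}\ \ (i\in J),\qquad
\Gamma\preceq\frac{\Sigma}{T_0+\min_iN_L^i}.
\end{equation}
Indeed, let $B:=\Sigma_{J^cJ}\Sigma_{JJ}^{-1}$. Both the prior and the likelihood factorize in the coordinates $(\mu^J,\mu^{J^c}-B\mu^J)$, and the first factor is that of $N^+$ observations of law $\Nc(\mu^J,\Sigma_{JJ})$. This gives the two equalities. The inequality holds because each fully evaluated path adds $\Sigma^{-1}$ to $\Gamma^{-1}$.

Third, for a predictable non-decreasing sequence $(N_\ell)$ with $N_0=0$, set $\xi_\ell:=(N_\ell-N_{\ell-1})^{-1/2}\sum_{N_{\ell-1}<j\le N_\ell}(P_j-\mu)$. If the sum is empty, use an auxiliary $\Nc(0,\Sigma)$ vector instead. The $\xi_\ell$ are i.i.d.\ with law $\Nc(0,\Sigma)$ and independent of $\mu$. Therefore $\zeta:=1+2\sum_{\ell\le L}|\xi_\ell|_\infty$ is independent of $\mu$, has Gaussian tails, and satisfies
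\begin{equation}\label{eq:noise}
2|\hat\mu_\ell-\mu|_\infty\le e_\ell:=\zeta/\sqrt{N_\ell}.
\end{equation}

\subsection{General two-sided bound on the deficiency}

\begin{proposition}\label{prop:red}
For a selection algorithm, set $W:=K-mN_L$, $\Delta:=\ES-\frac1m\sum_{i\in J}\mu^i$ and $\Ec:=\E[W+K^2\Delta^2]$. Then
\[
c\,\Ec-C\sqrt K\le D\le C\,\Ec+C\sqrt K .
\]
\end{proposition}

Here $W$ is the part of the budget that does not serve the final average, and $\Delta\ge0$ is the permutation error of \cite{BRV}. The lower bound says that the upward bias of the selected Monte Carlo estimators cannot compensate for this error.

\begin{proof}
Let $T:=T_0+N_L$, and note that $cK\le T\le CK$. Set $S_J:=\frac1m\sum_{i\in J}\mu^i$ and $b:=\ESh-\E[S_J|\Fc_L]$. By \eqref{eq:post},
\[
\E[(\ESh-\ES)^2|\Fc_L]=\frac{v_J}{mT}+\E[(b-\Delta)^2|\Fc_L]+2\,\Cov(S_J,\Delta|\Fc_L).
\]
For the first term, we have
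\[
K^2\frac{v_J}{mT}=Kv_J+v_J\frac{K}{mT}(W-mT_0)\quad\mbox{and}\quad|v_J-v_I|\le C\1_{\{J\ne I\}}.
\]
For the second one, $b=\frac{T_0}{mT}\sum_{i\in J}(\hat\mu_L^i-x_0^i)$, so that $K^2\E[b^2]\le C$ by \eqref{eq:noise}, while $\Delta^2/2-b^2\le(b-\Delta)^2\le2\Delta^2+2b^2$. For the third one, $\nabla\Delta=(\1_I-\1_J)/m$, so that \eqref{eq:stein} and \eqref{eq:post} bound its absolute value by $C\,\P[J\ne I|\Fc_L]/K$. Hence
\[
c\,\Ec-C-CK\,\P[J\neq I]\le D\le C\,\Ec+C+CK\,\P[J\neq I].
\]
Finally, $\Delta\ge g/m$ on $\{J\ne I\}$. For any $A>0$, \eqref{eq:gap} with $x=A/\sqrt K$ and Markov's inequality give
\[
K\,\P[J\ne I]\le CA\sqrt K+m^2A^{-2}K^2\E[\Delta^2].
\]
It remains to take for $A$ a large constant.
\end{proof}

\subsection{Best deterministic and best adaptive effort allocations}

\begin{theorem}\label{thm:sel}
Let Assumption \ref{ass:gauss} hold. For $K$ large enough, the infimum of $D$ lies
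\begin{itemize}
\item[(i)] in $[cK^{4/5},CK^{4/5}]$ when it is taken over deterministic selection algorithms;
\item[(ii)] in $[cK^{\gamma_L},CK^{\gamma_L}]$ when it is taken over all selection algorithms.
\end{itemize}
\end{theorem}

The lower bounds do not use the ranking rule. They hold for any $\Fc_\ell$-measurable choice of the sets $\Ik_\ell$, of deterministic sizes in case (i). The upper bounds are reached by a rule that needs neither $\Sigma$ nor the prior. For $\gamma\in\{\gamma_L,\beta_L\}$, set
\begin{equation}\label{eq:grid}
\tau_0:=1,\qquad\tau_{\ell}:=K^\gamma\sqrt{\tau_{\ell-1}}=K^{\gamma(2-2^{1-\ell})}.
\end{equation}
Then $K^2\tau_{L-1}^{-3/2}=K^\gamma$ if $\gamma=\gamma_L$, and $\tau_L=K$ if $\gamma=\beta_L$. Define $\hat g_\ell$ and $J_\ell$ from $\hat\mu_\ell$ as $g$ and $I$ are defined from $\mu$, with $\hat g_0:=0$. The rule is to price all the scenarios on
\begin{equation}\label{eq:rule}
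N_{\ell+1}:=N_\ell\vee\Big\lceil\frac{\tau_{\ell+1}}{2n(1+\tau_\ell\hat g_\ell^2)}\Big\rceil
\end{equation}
paths at step $\ell+1$.

\begin{lemma}\label{lem:rule}
Under \eqref{eq:rule}, $\E[N_\ell]\le CK^\gamma$ for $\ell\le L$. Moreover, with $G:=\{\zeta\le\log K\}$ and $Y:=C\zeta^L$,
\begin{equation}\label{eq:wrong}
g+\hat g_\ell\le e_\ell\le2Y/\sqrt{\tau_\ell}\quad\mbox{on }G\cap\{J_\ell\ne I\},\qquad1\le\ell\le L.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_1:=\sqrt{2n}\,\zeta$ and $Y_{\ell+1}:=\sqrt{2n}\,\zeta(1+Y_\ell)$, so that $Y_\ell\le Y$. We claim that
\begin{equation}\label{eq:ind}
e_\ell\le g/2+Y_\ell/\sqrt{\tau_\ell}\quad\mbox{on }G.
\end{equation}
This is clear for $\ell=1$. If it holds for $\ell$, then $|\hat g_\ell-g|\le e_\ell$ yields
\[
e_{\ell+1}\le\zeta\sqrt{2n/\tau_{\ell+1}}\,(1+\sqrt{\tau_\ell}\,\hat g_\ell)\le\zeta\sqrt{2n/\tau_{\ell+1}}\,\big(1+Y_\ell+\tfrac32\sqrt{\tau_\ell}\,g\big).
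\]
On $G$, the coefficient of $g$ is at most $1/2$, since $\tau_\ell/\tau_{\ell+1}$ is a negative power of $K$. This proves \eqref{eq:ind}.

If $J_\ell\ne I$, comparing an element of $I\setminus J_\ell$ with one of $J_\ell\setminus I$ gives $g+\hat g_\ell\le e_\ell$, and \eqref{eq:wrong} follows from \eqref{eq:ind}.

By \eqref{eq:ind} again, $g\le2\hat g_\ell+2Y/\sqrt{\tau_\ell}$ on $G$, and so $1+\tau_\ell g^2\le CY^2(1+\tau_\ell\hat g_\ell^2)$. Since $\P[G^c]$ is negligible and $Y$ is independent of $g$, \eqref{eq:gap} implies
\[
\E[N_{\ell+1}]\le\E[N_\ell]+2+C\tau_{\ell+1}\E[(1+\tau_\ell g^2)^{-1}]\le\E[N_\ell]+CK^\gamma,\qquad\ell\ge1 .
\]
As $N_1\le K^\gamma$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sel}]
Both exponents exceed $1/2$. By Proposition \ref{prop:red}, it is enough to bound $\Ec$. We take $\gamma=\gamma_L$.

\emph{1. Upper bounds.} Use \eqref{eq:rule} for the first $L-1$ steps, with $q_\ell=n$ for $\ell\le L-2$, and spend the remaining budget on $J=J_{L-1}$. Then $\E[W]\le n\E[N_{L-1}]+m\le CK^\gamma$. Moreover $\Delta\le e_{L-1}\1_{\{J\ne I\}}\le\zeta$. By \eqref{eq:wrong} and \eqref{eq:gap},
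\[
K^2\E[\Delta^2]\le K^2\,\E\Big[\frac{4Y^2}{\tau_{L-1}}\1_{\{g\le2Y/\sqrt{\tau_{L-1}}\}}\Big]+K^2\E[\zeta^2\1_{G^c}]\le CK^2\tau_{L-1}^{-3/2}=CK^\gamma .
\]
For $L=2$, this algorithm is deterministic and $\gamma=4/5$. Adding idle steps to it gives the upper bound in (i).

\emph{2. A change of measure.} Let $y$ be uniform on the set
\[
\{y^1=y^2\in[0,1],\quad y^i\in[3,4]\mbox{ for }3\le i\le m+1,\quad y^i\in[-3,-2]\mbox{ for }i>m+1\}.
\]
Let $\Q$ be the law of the experiment when $\mu=y$. For $i\in\{1,2\}$ and $|x|\le1$, let $\Q^{i,x}$ be its law when $\mu=y+x\1_{\{i\}}$. The prior density is bounded from below on compact sets, so that $\P\ge c\int_{-1}^1\Q^{i,x}dx$.

Let $\tau\ge1$, and let $A\in\Fc_\ell$ be an event on which $N_\ell^i\le\tau$. We claim that
\begin{equation}\label{eq:cm}
\Q^{i,x}[A]\ge c\,\Q[A]^2\quad\mbox{for }|x|\le\tau^{-1/2}.
\end{equation}
Given $y$, the density of $\Q$ with respect to $\Q^{i,x}$ on $\Fc_\ell$ is $\exp(X_\ell-\frac12\langle X\rangle_\ell)$. Here $X$ is a $\Q^{i,x}$-martingale with conditionally Gaussian increments, and $\langle X\rangle_\ell\le Cx^2N^i_\ell$. On $A$, the square of this density is at most $e^C\exp(2X_\ell-2\langle X\rangle_\ell)$, whose expectation is $e^C$. The Cauchy--Schwarz inequality gives \eqref{eq:cm}.

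\emph{3. Lower bound in (ii).} Let $M_\ell:=N^1_\ell\wedge N_\ell^2$. If $1$ or $2$ is not in $J$, then $W\ge M_{L-1}$. Otherwise $J$ misses one of $3,\dots,m+1$, and $\Delta\ge1/m$ under $\Q^{i,x}$. Thus $W+K^2\Delta^2\ge M_{L-1}$ under each $\Q^{i,x}$. The events
\[
A_\ell:=\{M_{\ell-1}\le\tau_{\ell-1},\ M_\ell>\tau_\ell\},\quad1\le\ell<L,\qquad A_L:=\{M_{L-1}\le\tau_{L-1}\}
\]
cover the space, and $A_\ell\in\Fc_{\ell-1}$. Split each $A_\ell$ according to the first index $i\in\{1,2\}$ with $N^i_{\ell-1}=M_{\ell-1}$. Split $A_L$ further according to whether $i\in J$. One of the pieces, say $A\subset A_\ell$, has $\Q[A]\ge1/(4L)$.

If $\ell<L$, then \eqref{eq:cm} gives $\Ec\ge c\,\tau_\ell\,\tau_{\ell-1}^{-1/2}=cK^\gamma$. Suppose that $\ell=L$. Under $\Q^{i,x}$ with $x\ne0$, we have $g=|x|$, and $i\in I$ if and only if $x>0$. For one of the two signs of $x$, we therefore have $J\ne I$ and $\Delta\ge|x|/m$ on $A$. Hence
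\[
K^2\E[\Delta^2]\ge cK^2\int_0^{\tau_{L-1}^{-1/2}}x^2dx\ge cK^\gamma .
\]

\emph{4. Lower bound in (i).} Let $\ell$ be the first index with $q_\ell=m$. Then $W\ge N_\ell$, and $J$ is $\Fc_\ell$-measurable. Apply the last argument with $i=1$, with the deterministic number $\tau=N_\ell$, and with $A$ the more likely under $\Q$ of $\{1\in J\}$ and $\{1\notin J\}$. We get $\Ec\ge N_\ell+cK^2N_\ell^{-3/2}\ge cK^{4/5}$.
\end{proof}

\subsection{Improved algorithm without commitment}

We now take $\gamma=\beta_L$ and use \eqref{eq:rule} at all $L$ steps. At the last step, we also share what is left of the budget equally among the scenarios of $J:=J_{L-1}$. The estimator is $\ESh:=\E[\ES|\Fc_L]$.

\begin{proposition}\label{prop:improved}
Under Assumption \ref{ass:gauss}, this $L$-step algorithm satisfies $D\le CK^{\beta_L}$.
\end{proposition}

The gain has a simple explanation. Suppose that close scenarios are known with a precision $s\gg K^{-1/2}$ before the last step, so that $J\ne I$ with a probability of order $s$. A selection algorithm then makes an error of order $s$, which contributes $K^2s^3$ to $D$. If the rejected scenarios are still priced when the decision is close, the contribution is only $Ks$.

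\begin{proof}
Since $\tau_L=K$, we have $N_L\le\lceil K/(2n)\rceil$. The scenarios of $J$ thus receive $N^+\ge N_L$ paths, with $mN^+\ge K-nN_L-m\ge K/3$. By \eqref{eq:var}, the mean squared error is at most $\E[\1_I^\top\Gamma\1_I]/m^2$. We use the first part of \eqref{eq:post} on $\{I=J\}$ and its last part on $\{I\ne J\}$ to get
\begin{equation}\label{eq:hedge}
D\le C\,\E[N_L]+CK^2\,\E\big[\1_{\{I\ne J\}}/N_L\big].
\end{equation}
By Lemma \ref{lem:rule}, the first term is at most $CK^{\beta_L}$. On $G\cap\{I\ne J\}$, \eqref{eq:wrong} gives $K/N_L\le2n(1+4Y^2)$ and $g\le2Y/\sqrt{\tau_{L-1}}$. By \eqref{eq:gap}, the second term is at most $CK/\sqrt{\tau_{L-1}}=CK^{\beta_L}$.
\end{proof}

\section{Optimal adaptive algorithm}\label{sec:opt}

We now optimize over all $L$-step algorithms, under an additional assumption.

\begin{assumption}\label{ass:id}
$\Sigma={\rm Id}$.
\end{assumption}

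The case $\Sigma=\sigma^2{\rm Id}$ follows by dividing the losses by $\sigma$. We have $\bar v=1$. Given $\Fc_\ell$, the $\mu^i$ are independent with laws $\Nc(x_\ell^i,1/T_\ell^i)$, where $x_\ell$ is the posterior mean and $T^i_\ell:=T_0+N^i_\ell$. We set $\pi_\ell^i:=\P[i\in I|\Fc_\ell]$. To a pair $(i,k)$ of scenarios we associate
\[
s_\ell:=\big(1/T^i_\ell+1/T^k_\ell\big)^{1/2},\qquad z_\ell:=(x^i_\ell-x^k_\ell)/s_\ell .
\]
Then $\P[\mu^i>\mu^k|\Fc_\ell]=\Phi(z_\ell)$, where $\Phi$ is the standard Gaussian distribution function. We write $\phi:=\Phi'$.

\subsection{Second-order expansion of the optimal error}

For $j\ge1$, let $\alpha_j:=1/(2^j-1)$, so that $\beta_j=(1+\alpha_j)/2$. Set
\[
a(z):=\sqrt{\Phi(z)}+\sqrt{\Phi(-z)},\qquad f_1(z):=\Big(\frac{m-1+a(z)}m\Big)^2-1,\qquad w_j:=\int_{\mathbb R}f_j(z)dz,
\]
where, for $j\ge2$,
\begin{equation}\label{eq:fj}
f_j(z):=\min_{t>0}\big\{a(z)^2t+w_{j-1}\phi(z)\,t^{-\alpha_{j-1}/2}\big\}.
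\end{equation}
The minimum equals $a(z)^2t_j(z)/\alpha_j$ and is reached at
\[
t_j(z):=\Big(\frac{\alpha_{j-1}w_{j-1}\phi(z)}{2a(z)^2}\Big)^{1-\alpha_j}.
\]
Each $f_j$ is even, continuous and positive, with Gaussian tails. The prior enters through the positive numbers
\[
p^i:=\P[i\notin I],\qquad\lambda^{ik}:=\int_{\mathbb R}\varphi^i(y)\varphi^k(y)\,\P\big[\#\{l\ne i,k:\mu^l>y\}=m-1\big]dy,
\]
in which $\varphi^i$ is the prior density of $\mu^i$. Thus $\lambda^{ik}$ is the density of a tie between $i$ and $k$ for the last place in $I$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:gauss} and \ref{ass:id} hold, and fix $L\ge2$. As $K\to\infty$, the infimum of $D$ over all $L$-step algorithms is $(C_L+o(1))K^{\beta_L}$, where
\begin{equation}\label{eq:CL}
C_L:=\min_{t\in(0,\infty)^n}\Big\{\sum_ip^it^i+w_{L-1}\sum_{i<k}\lambda^{ik}\Big(\frac1{t^i}+\frac1{t^k}\Big)^{\alpha_{L-1}/2}\Big\}>0 .
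\end{equation}
This expansion is attained by the algorithm of Section \ref{sec:algo}.
\end{theorem}

The function in \eqref{eq:CL} is convex and coercive in $(\log t^i)_i$, so that it has a minimizer $t_*$.

The proof shows that a near tie in state $(z,s)$, with $j$ steps left, costs asymptotically $f_j(z)\theta_j(s)$, where
\[
\theta_j(s):=K^{\beta_j}s^{\alpha_j-1}.
\]
The recursion \eqref{eq:fj} is thus the limit of the dynamic programming equation. Its first term counts the paths given to the scenario that turns out not to be in $I$. Its second term is the cost of still facing a near tie after the step. The scales $\theta_j$ are linked as follows. For $j\ge2$, we have $1+\alpha_{j-1}/2=1/(1-\alpha_j)=\beta_{j-1}/\beta_j$, whence
\begin{equation}\label{eq:scale}
\frac{s'}{s}\,\theta_{j-1}(s')=t^{-\alpha_{j-1}/2}\,\theta_j(s)\qquad\mbox{if }(s')^{-2}=t\,\theta_j(s).
\end{equation}

\begin{remark}
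If all the $x_0^i$ are equal, one can take all the $t_*^i$ equal, by convexity and symmetry. With $\lambda:=\sum_{i<k}\lambda^{ik}$, this gives for instance $C_2=3\big((n-m)w_1^2\lambda^2/2\big)^{1/3}$.
\end{remark}

\subsection{The algorithm}\label{sec:algo}

Set $h:=\log K$ and $\bar K:=K+nT_0$, and let $\tau_\ell$ be given by \eqref{eq:grid} with $\gamma=\beta_L$. Numbers of paths are rounded up. A pair is \emph{open} after step $\ell$ if $|z_1|,\dots,|z_\ell|\le h$, and \emph{closed} otherwise. Let $R^{ik}$ be the event that $x_1^i$ and $x_1^k$ are, in some order, the $m$-th and $(m+1)$-th largest components of $x_1$.

\medskip\noindent\emph{First step.} Give $t_*^iK^{\beta_L}$ paths to scenario $i$.

\medskip\noindent\emph{Step $\ell+1$, for $1\le\ell\le L-2$.} There are three cases, determined by the first step.
\begin{itemize}
\item[(a)] Exactly one pair $(i,k)$ is open after step 1, and $R^{ik}$ holds. If the pair is still open after step $\ell$, let $j:=L-\ell$ and set
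\begin{equation}\label{eq:alloc}
T^i_{\ell+1}:=\theta_j(s_\ell)\Big(\frac{a(z_\ell)t_j(z_\ell)}{\sqrt{\Phi(-z_\ell)}}+\frac1{h^2}\Big),\qquad
T^k_{\ell+1}:=\theta_j(s_\ell)\Big(\frac{a(z_\ell)t_j(z_\ell)}{\sqrt{\Phi(z_\ell)}}+\frac1{h^2}\Big).
\end{equation}
Nothing else is priced.
\item[(b)] At least two pairs are open after step 1. Bring to $\tau_{\ell+1}$ paths the scenarios that belong to a pair still open after step $\ell$.
\item[(c)] In all other situations, nothing is priced.
\end{itemize}

\noindent\emph{Last step.} With $S:=\sum_i\sqrt{\pi^i_{L-1}}$ and $\bar W:=\sum_i(1-\pi^i_{L-1})T^i_{L-1}$, set
\begin{equation}\label{eq:last}
T_L^i:=\frac{\bar K-n-\bar W}{S}\sqrt{\pi^i_{L-1}}+(1-\pi^i_{L-1})T^i_{L-1},
\end{equation}
and return $\ESh:=\E[\ES|\Fc_L]$.

\medskip
Up to lower-order terms, two competing scenarios are thus priced, from the second step on, in proportion to the square roots of their posterior probabilities of being in $I$.

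\subsection{Lower bound for all algorithms}

It is convenient to work with $\bar D:=\bar K^2\,\E[(\ESh-\ES)^2]-\bar K$, which is harmless since $D=(K/\bar K)^2\bar D+O(1)$. Let $\kappa:=\bar K/m$. For $\pi\in[0,1]^n$ with $\sum_i\pi^i=m$, set
\[
\Cc(\pi):=\kappa^2\sum_i\frac{(\pi^i)^2}{T_L^i}-\bar K .
\]
By the lower bound in \eqref{eq:var}, every estimator satisfies
\begin{equation}\label{eq:DC}
\bar D\ge\E[\Cc(\pi_L)].
\end{equation}
Since $\sum_iT^i_L\le\bar K$, we have
\[
\Cc(\pi)\ge\sum_i\frac{(T_L^i-\kappa\pi^i)^2}{T_L^i}\ge\sum_i(T_L^i-2\kappa\pi^i)^+\ge0 .
\]
As $(\pi_\ell)$ is a martingale and $T^i_L\ge T^i_\ell$, Jensen's inequality gives
\begin{equation}\label{eq:waste}
\E[\Cc(\pi_L)|\Fc_\ell]\ge\sum_i(T^i_\ell-2\kappa\pi^i_\ell)^+ .
\end{equation}

We first consider a single tie. Fix a pair $(i,k)$ and a set $H$ of $m-1$ other scenarios. Let $\tilde I$ be the union of $H$ and of the one of $i,k$ with the larger mean, and let $\tilde\pi^l_\ell:=\P[l\in\tilde I|\Fc_\ell]$. The vector $\tilde\pi_\ell$ equals $1$ on $H$, $\Phi(z_\ell)$ at $i$, $\Phi(-z_\ell)$ at $k$, and $0$ elsewhere. It is a martingale, so that \eqref{eq:waste} holds for it too. Given $\Fc_\ell$,
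\begin{equation}\label{eq:trans}
r\,z_{\ell+1}\sim\Nc(z_\ell,1-r^2),\qquad r:=s_{\ell+1}/s_\ell\le1 .
\end{equation}

\begin{lemma}\label{lem:tie}
For all $1\le j<L$, $Z>0$ and $\varepsilon>0$, there is $u_0$, independent of $K$, with the following property. Let $\ell:=L-j$. From any state $(x_\ell,T_\ell)$ with $|z_\ell|\le Z$ and $Ks_\ell^2\ge u_0$, and however the $j$ remaining steps are performed,
\[
\E[\Cc(\tilde\pi_L)|\Fc_\ell]\ge(1-\varepsilon)f_j(z_\ell)\,\theta_j(s_\ell).
\]
\end{lemma}

\begin{proof}
We argue by induction on $j$. We drop the index $\ell$, use primes for step $\ell+1$, write $\Cc$ for $\Cc(\tilde\pi_L)$, and take all expectations given $\Fc_\ell$. In particular, $T'$, $s'$ and $r$ are not random. It suffices to consider a sequence of budgets, states and continuations along which $z\to z^*$ and $u:=Ks^2\to\infty$, and to prove that
\[
\liminf\E[\Cc]/\theta_j(s)\ge f_j(z^*).
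\]
We may assume that this ratio is bounded, and pass to subsequences. Note that $K\to\infty$, because $s^2\le2/T_0$.

\emph{The case $j=1$.} Here $\theta_1=K$. By Jensen's inequality, $\E[\Phi(\pm z')^2]\ge\Phi(\pm z)^2$. Since $\E[\Cc]=O(K)$, this forces $K/T'^i$ and $K/T'^k$ to be bounded, and so $r^2=O(1/u)\to0$. By \eqref{eq:trans}, $\E[\Phi(\pm z')^2]\to\Phi(\pm z^*)$. The Cauchy--Schwarz inequality and $\sum_lT'^l\le\bar K$ give
\[
\E[\Cc]\ge\frac{\kappa^2}{\bar K}\Big(\sum_l\E[(\tilde\pi'^l)^2]^{1/2}\Big)^2-\bar K=(f_1(z^*)+o(1))K .
\]

\emph{The case $j\ge2$.} Define $t$ by $(s')^{-2}=t\,\theta_j(s)$. Then
\[
r^{-2}=t\,u^{\beta_j},\qquad K(s')^2=u^{1-\beta_j}/t .
\]
We may assume that $t\to t^*\in[0,\infty]$ and $r\to r^*\in[0,1]$.

Suppose that $t^*<\infty$. Then $K(s')^2\to\infty$. For any fixed $Z'>|z^*|$, the induction hypothesis and \eqref{eq:scale} imply
\begin{equation}\label{eq:near}
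\E[\Cc\1_{\{|z'|\le Z'\}}]\ge(1-o(1))\,\theta_j(s)\,t^{-\alpha_{j-1}/2}\cdot\frac1r\,\E[f_{j-1}(z')\1_{\{|z'|\le Z'\}}].
\end{equation}
By \eqref{eq:trans}, the last factor has a positive limit. Indeed, if $r^*=0$, it tends to $\phi(z^*)\int_{-Z'}^{Z'}f_{j-1}$. If $0<r^*<1$, then $z'$ converges in law to a non-degenerate Gaussian variable. If $r^*=1$, then $z'\to z^*$ in probability. Since $\E[\Cc]/\theta_j(s)$ is bounded, this rules out $t^*=0$.

We therefore have $t^*>0$, and $r=O(u^{-\beta_j/2})\to0$. The event $\{z'\le-r^{-1/2}\}$ has a probability that tends to $\Phi(-z^*)$. On it,
\[
\kappa\tilde\pi'^i/T'^i\le\kappa s^2e^{-1/(2r)}=O(u\,e^{-1/(2r)})\to0 .
\]
The symmetric statement holds for $k$. By \eqref{eq:waste} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:far}
\E[\Cc\1_{\{|z'|\ge r^{-1/2}\}}]\ge(1-o(1))\big(\Phi(-z^*)T'^i+\Phi(z^*)T'^k\big)\ge(1-o(1))\,a(z^*)^2\,t\,\theta_j(s).
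\end{equation}
This rules out $t^*=\infty$.

The events in \eqref{eq:near} and \eqref{eq:far} are eventually disjoint, and $\Cc\ge0$. We add the two bounds and then let $Z'\to\infty$, to obtain
\[
\liminf\E[\Cc]/\theta_j(s)\ge a(z^*)^2t^*+w_{j-1}\phi(z^*)(t^*)^{-\alpha_{j-1}/2}\ge f_j(z^*).\qedhere
\]
\end{proof}

We also need the frequency of near ties after the first step. Suppose that $T_1^l/K^{\beta_L}\to t^l\in(0,\infty)$ for all $l$. The $x_1^l$ are independent with laws $\Nc(x^l_0,1/T_0-1/T^l_1)$, and $hs_1\to0$. By dominated convergence,
\begin{equation}\label{eq:dens}
\P[z_1\in dz,\,R^{ik}]=(1+o(1))\,\lambda^{ik}s_1\,dz\quad\mbox{uniformly in }|z|\le h .
\end{equation}
This remains true if one also asks the other $x_1^l$ to be at distance more than $\eta$ from $x_1^i$ and $x_1^k$, where $\eta\to0$. Moreover, \eqref{eq:scale} with $s=1$ gives
\begin{equation}\label{eq:first}
s_1\theta_{L-1}(s_1)=(1+o(1))\Big(\frac1{t^i}+\frac1{t^k}\Big)^{\alpha_{L-1}/2}K^{\beta_L}.
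\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Consider a sequence of algorithms with $K\to\infty$ and $D=O(K^{\beta_L})$. Let $\varepsilon>0$. Add $\lceil\varepsilon K^{\beta_L}\rceil$ to each $N^i_\ell$, $\ell\ge1$, increase the budget accordingly, and keep the same estimator. The mean squared error is unchanged, and the deficiency increases by $(n\varepsilon+o(1))K^{\beta_L}$. As $\varepsilon$ is arbitrary, we may assume, along a subsequence, that $T_1^i/K^{\beta_L}\to t^i\in(0,\infty]$ for all $i$.

Let $\eta:=K^{-1/5}$. Since $\beta_L>1/2$, the probability $\P[|\mu-x_1|_\infty>\eta/2\,|\Fc_1]$ is negligible. Let $B^0$ be the event that the $x_1^i$ are pairwise more than $\eta$ apart. On $B^0$, $\pi_1^i$ is negligible if $x_1^i$ is not among the $m$ largest components. The probability that both happen tends to $p^i$. By \eqref{eq:waste},
\begin{equation}\label{eq:B0}
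\E[\Cc(\pi_L)\1_{B^0}]\ge(1-o(1))\sum_ip^iT_1^i .
\end{equation}
In particular, all the $t^i$ are finite.

Fix $Z>0$. For $i<k$, let $B^{ik}$ be the part of $R^{ik}\cap\{|z_1|\le Z\}$ on which the other $x_1^l$ are more than $\eta$ away from $x_1^i$ and $x_1^k$. For large $K$, $Zs_1<\eta$, so that $B^0$ and the $B^{ik}$ are disjoint. On $B^{ik}$, take for $H$ the indexes of the $m-1$ largest components of $x_1$. Then $\P[I\ne\tilde I|\Fc_1]$ is negligible, and
\[
|\Cc(\pi_L)-\Cc(\tilde\pi_L)|\le CK^2\,\P[I\ne\tilde I|\Fc_L].
\]
As $Ks_1^2\to\infty$, Lemma \ref{lem:tie} and \eqref{eq:dens} give
\[
\E[\Cc(\pi_L)\1_{B^{ik}}]\ge(1-o(1))\,\lambda^{ik}s_1\theta_{L-1}(s_1)\int_{-Z}^Zf_{L-1}(z)dz .
\]
We add these bounds to \eqref{eq:B0}, use \eqref{eq:DC} and \eqref{eq:first}, and let $Z\to\infty$. This shows that $\liminf\bar D/K^{\beta_L}\ge C_L$.
\end{proof}

\subsection{Error of the optimal algorithm}

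\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
All the $o(1)$ terms below are deterministic.

\emph{1. Sizes of the steps.} For $j\ge2$, we have $t_j\le C\phi^{2/3}$. The brackets in \eqref{eq:alloc} therefore lie in $[h^{-2},C]$. A direct computation gives $\theta_{L-\ell}(\tau_\ell^{-1/2})=\tau_{\ell+1}$. By induction, whenever \eqref{eq:alloc} is used, $T^i_{\ell+1}$ and $T^k_{\ell+1}$ are $\tau_{\ell+1}K^{o(1)}$. In particular, they exceed $T^i_\ell$ and $T^k_\ell$, and $s_{\ell+1}/s_\ell\le K^{-c}$.

In all three cases, $\max_iT^i_{L-1}=o(1)K$. Since $m\le S\le n$ and $\sqrt\pi\ge\pi$ on $[0,1]$, \eqref{eq:last} gives $T^i_L\ge T^i_{L-1}$. It also gives $\sum_iT^i_L\le\bar K$ after rounding. The algorithm is thus admissible.

\emph{2. The last step.} Let $\Psi:=(S/m)^2-1\in[0,n^2]$. We use the upper bound in \eqref{eq:var} and the fact that $T_L$ is $\Fc_{L-1}$-measurable:
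\[
\bar D\le\E\Big[\kappa^2\sum_i\frac{\pi^i_{L-1}}{T^i_L}\Big]-\bar K\le\E\Big[\frac{\bar K^2(1+\Psi)}{\bar K-n-\bar W}\Big]-\bar K\le(1+o(1))\,\E[K\Psi+\bar W+n].
\]
Since $\E[\bar W]=\E[\sum_{i\notin I}T^i_{L-1}]$, this reads
\begin{equation}\label{eq:X}
\bar D\le(1+o(1))\Big(\sum_ip^it_*^iK^{\beta_L}+\E[X]\Big),\qquad X:=K\Psi+\sum_{i\notin I}(T^i_{L-1}-T^i_1).
\end{equation}

Let $G'$ be the event that $|\mu^i-\mu^k-s_\ell z_\ell|\le hs_\ell$ for all pairs and all $\ell$. Its complement has negligible probability. On $G'$, when a pair closes, the sign of $z_\ell$ gives its true order. Suppose that, on an event of $\Fc_{L-1}$, $I$ coincides with another random set whenever $G'$ holds. Replacing $I$ by that set changes each $\sqrt{\pi^i_{L-1}}$ by at most $\P[(G')^c|\Fc_{L-1}]^{1/2}$ on this event. It thus changes the contribution of the event to $\E[X]$ by a negligible amount. We use this in each of the three cases.

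\emph{3. Case (c).} At most one pair is open, and it does not occupy the ranks $m$ and $m+1$. If it has one scenario on each side of these two ranks' common boundary, a third scenario lies between them and orders them by transitivity. Hence, on $G'$, $I$ consists of the indexes of the $m$ largest components of $x_1$. For this set $\Psi=0$, and the contribution to $\E[X]$ is negligible.

\emph{4. Case (b).} Let $O_\ell$ be the event that we are in case (b) and some pair is open after step $\ell$. If no pair is open after step $L-1$, then $I$ coincides on $G'$ with an $\Fc_{L-1}$-measurable set. As $\tau_L=K$, the contribution of case (b) is at most $C\sum_{\ell=1}^{L-1}\tau_{\ell+1}\P[O_\ell\cap G']$, up to a negligible term.

On $O_\ell\cap G'$, the means of one pair differ by at most $Ch\tau_\ell^{-1/2}$, and those of another pair by at most $Ch\tau_1^{-1/2}$. The differences of two distinct pairs have a bounded joint density. The contribution is therefore at most $Ch^2K^{\beta_L}\tau_1^{-1/2}=o(K^{\beta_L})$.

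\emph{5. Case (a).} Take for $H$ the indexes of the $m-1$ largest components of $x_1$. Then $I=\tilde I$ on $G'$, and replacing $I$ by $\tilde I$ turns $\Psi$ into $f_1(z_{L-1})$. Set
\[
U_\ell:=\E\Big[Kf_1(z_{L-1})+\sum_{l\notin\tilde I}(T^l_{L-1}-T^l_\ell)\,\Big|\,\Fc_\ell\Big],\qquad1\le\ell\le L-1.
\]
If the pair is closed after step $\ell$, nothing is priced before the last step and $|z_{L-1}|>h$, so that $U_\ell$ is negligible. If it is open, we claim that
\begin{equation}\label{eq:U}
U_\ell\le(1+o(1))\,\theta_j(s_\ell)\big(f_j(z_\ell)+h^{-2}\big),\qquad j=L-\ell .
\end{equation}
This is clear for $j=1$. Let $j\ge2$, and assume it for $j-1$. By \eqref{eq:alloc},
\[
\Phi(-z_\ell)T^i_{\ell+1}+\Phi(z_\ell)T^k_{\ell+1}\le\theta_j(s_\ell)\big(a(z_\ell)^2t_j(z_\ell)+h^{-2}\big)+1,\qquad s_{\ell+1}^{-2}\ge t_j(z_\ell)\,\theta_j(s_\ell).
\]
Since $r=s_{\ell+1}/s_\ell\le K^{-c}$ and $|z_\ell|\le h$, \eqref{eq:trans} shows that the conditional density of $z_{\ell+1}$ is $(1+o(1))\,r\phi(z_\ell)$, uniformly on $[-h,h]$. Therefore
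\[
U_\ell\le\theta_j(s_\ell)\big(a(z_\ell)^2t_j(z_\ell)+h^{-2}\big)+2+(1+o(1))\,r\,\theta_{j-1}(s_{\ell+1})\,\phi(z_\ell)\,(w_{j-1}+2/h).
\]
By \eqref{eq:scale}, $r\,\theta_{j-1}(s_{\ell+1})\le t_j(z_\ell)^{-\alpha_{j-1}/2}\theta_j(s_\ell)$. Moreover $\theta_j(s_\ell)h^{-2}\to\infty$. As $t_j$ is the minimizer in \eqref{eq:fj}, this proves \eqref{eq:U}.

We now integrate \eqref{eq:U} for $\ell=1$ against \eqref{eq:dens}, and sum over the pairs. In view of \eqref{eq:first} and of parts 3 and 4,
\[
\E[X]\le(1+o(1))\,w_{L-1}\sum_{i<k}\lambda^{ik}\Big(\frac1{t_*^i}+\frac1{t_*^k}\Big)^{\alpha_{L-1}/2}K^{\beta_L}.
\]
Together with \eqref{eq:X}, this gives $\bar D\le(C_L+o(1))K^{\beta_L}$.
\end{proof}

\section{Conclusion}

In the conjugate Gaussian model, the second-order term of the mean squared error separates the designs. With a deterministic selection algorithm, steps beyond the second do not improve its order. With an adaptive one, each step does. A further power of $K$ is gained by still pricing doubtful scenarios at the last step. For independent pricing errors with equal variances, the algorithm of Section \ref{sec:algo} is optimal at this order, constant included.

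Our results concern the ${\mathbb L}^2$ error and a known covariance matrix. They are asymptotic for a fixed number of scenarios, and describe budgets so large that near ties are rare after the first step. We make no claim on the size of the gain for the books of \cite{BRV}. For a general $\Sigma$, we have proved that the exponent $\beta_L$ can be reached, but not that it is optimal. With unequal variances, for instance, unequal numbers of paths can already improve on the first-order term $\bar v/K$.

\appendix

\section{Unlimited number of steps}\label{sec:unlimited}

Both $\beta_L$ and $\gamma_L$ decrease to $1/2$. This limit cannot be passed by letting $L$ grow with $K$.

\begin{proposition}
Let Assumptions \ref{ass:gauss} and \ref{ass:id} hold. For $K$ large enough, the infimum of $D$ over all $L$ and all $L$-step algorithms lies in $[c\sqrt K,C\sqrt K]$, where $c$ and $C$ depend only on $(n,m,x_0,T_0)$.
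\end{proposition}

\begin{proof}
\emph{Lower bound.} Let $s:=s_L$ for the pair $(1,2)$, and define $\Lambda$ as $\lambda^{12}$ but under the law of $\mu$ given $\Fc_L$. Set $\chi^i:=\sqrt{T^i_L}(\mu^i-x^i_L)$. Given $\Fc_L$, the variables $\chi^i$ and $((\chi^i)^2-1)/\sqrt2$, $i\le n$, are centered and orthonormal. Let $\varphi^i_L$ be the posterior density of $\mu^i$, and let $\vartheta^i$ be the $m$-th largest of the other means. Integration by parts gives
\[
\E[\ES\,\chi^i|\Fc_L]=\frac{\pi_L^i}{m\sqrt{T^i_L}},\qquad\E[\ES\,((\chi^i)^2-1)|\Fc_L]=\frac{\E[\varphi_L^i(\vartheta^i)|\Fc_L]}{mT_L^i}.
\]
For $i=1,2$, the last numerator is at least $\Lambda$. By Bessel's inequality,
\[
\bar D\ge\E[\Cc(\pi_L)]+\tfrac14\kappa^2\E[\Lambda^2s^4]\ge cK^2\,\E[\Lambda^2s^4].
\]

Consider the set where $\mu^1=\mu^2$ and exactly $m-1$ means are larger. Let $\Q'$ be the law of the experiment when $\mu$ is drawn from the prior density restricted to this set and normalized. By Bayes' formula, $\E[\Lambda\1_A]=\lambda^{12}\Q'[A]$ for $A\in\Fc_L$. By Doob's inequality,
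\[
T_L^i(x_L^i-\mu^i)=T_0(x_0^i-\mu^i)+\sum_{j\le N_L^i}(P_j^i-\mu^i)
\]
has a second moment at most $CK$ under $\Q'$. Hence $A:=\{|x^1_L-x_L^2|\le C\sqrt Ks^2\}$ satisfies $\Q'[A]\ge1/2$ if $C$ is large.

Since $s^2\ge4/\bar K$, we have $s\le C\sqrt Ks^2$. On $A$, the posterior probability that $|\mu^1-\mu^2|\le2C\sqrt Ks^2$ is therefore at least $1/2$. It follows that
\[
\E[s^{-4}\1_A]\le C\,\E\Big[K^2\wedge\frac{K}{(\mu^1-\mu^2)^2}\Big]\le CK^{3/2}.
\]
By the Cauchy--Schwarz inequality, $\E[\Lambda^2s^4]\ge\E[\Lambda\1_A]^2/\E[s^{-4}\1_A]\ge cK^{-3/2}$, so that $\bar D\ge c\sqrt K$.

\emph{Upper bound.} Price all the scenarios on $N=1,2,4,\dots$ paths, and let $\hat\mu_{(N)}$ and $\hat g_{(N)}$ be the empirical means and gap. Stop at the first $N$ with $\hat g_{(N)}\ge K^{1/4}N^{-3/4}$, or else at the largest power of two not exceeding $K/(2n)$. Call this value $N^-$. Spend the remaining budget on the set $J$ of the $m$ leaders, and return the posterior mean. Then \eqref{eq:hedge} holds with $N^-$ in place of $N_L$.

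The bound \eqref{eq:gap} also holds for $\hat g_{(N)}$, uniformly in $N$. Summing over the powers of two,
\[
\E[N^-]\le1+C\sum_NN\cdot K^{1/4}N^{-3/4}\le C\sqrt K .
\]
Let $\zeta_N:=2\sqrt N|\hat\mu_{(N)}-\mu|_\infty$. It is independent of $\mu$, and its law does not depend on $N$. On $\{N^-=N,\,J\ne I\}$, we have $g+\hat g_{(N)}\le\zeta_N/\sqrt N$, so that $\zeta_N\ge(K/N)^{1/4}$ unless $N$ is the last value. In both cases, \eqref{eq:gap} shows that this event has probability at most $CN^{-1/2}(N/K)^2$. Thus $K^2\E[\1_{\{J\ne I\}}/N^-]\le C\sum_N\sqrt N\le C\sqrt K$.
\end{proof}

\end{document}
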